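# Feasibility Margins for Linear Self-Powered Control When the Power Bus Stores Energy

Claude

*Autonomous unpublished manuscript*

**Abstract—** A self-powered vibration control system drives regenerative actuators from a common power bus, using only energy that it has absorbed and placed in an imperfect store. Existing feasibility conditions neglect the energy in the bus capacitor. This paper asks which linear time-invariant laws become feasible when that capacitor is used as a second store. The capacitor is assumed to leak faster than the main store but to have no series resistance, and neither store has voltage or capacity limits. Let $\epsilon$ be the series time constant of the main store times the excess leakage rate of the bus. For small $\epsilon$, the series resistance is shown to cost only a margin in a bounded-real condition, uniformly over laws of any order, bandwidth and number of actuators. If future velocities are known, the least uniform margin is found exactly for $\epsilon<1$, and is asymptotic to $2\pi\epsilon^{1/2}$. If energy must be managed causally, it is at most $8\epsilon^{1/4}$, and is asymptotic to $c_*\epsilon^{1/4}$ as $\epsilon\to0$, with an explicit constant $c_*\approx2.162$.

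**Index Terms—** Self-powered control, Hybrid energy storage, Passivity

## I. INTRODUCTION

Where external power is scarce, a vibration controller may have to run on the energy it removes from the structure. Regenerative Force Actuation (RFA) [1] does this by connecting the actuators and an energy store to a power bus through switching converters. Because the store is imperfect, not every passive feedback law can be implemented.

Scruggs [2] described the store by two time constants, $\tau_S$ for leakage and $\tau_L$ for series resistance, and gave a sufficient LMI condition for feasibility of a linear law. He observed that storage technologies tend to favor either pulse power or retention, and computed the Pareto front between them for a given law. Ligeikis and Scruggs [3] supplied complete proofs, treated time-varying and infinite-dimensional laws, and proved necessity in the limits $\tau_L=0$ and $\tau_L\to\infty$. An experimental system is reported in [4]. Each of these feasibility analyses neglects the energy in the bus capacitor.

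That capacitor, however, is well suited to pulse power. It is therefore natural to ask whether a network that uses it can have the pulse capability of the bus and the retention of the main store at once, for every control law. The difficulty is that energy must reach the bus before it is needed, and leaks while it waits there.

Combining unlike stores is a well-established idea [5]. Earlier work optimizes transfers between storage banks [6], power allocation in vehicles [7], and the schedules of energy-harvesting transmitters [8]. To our knowledge, the feedback laws that such a combination can sustain under arbitrary excitation have not been studied.

This paper answers the question for an idealized bus capacitor, which leaks but has no series resistance or voltage limits. We find the required margin exactly when the excitation is known in advance and $\epsilon<1$, and to leading order as $\epsilon\to0$ when it is not known.

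## II. POWER FLOW WITH AN ENERGY-STORING BUS

As in [2], let $f_e$ and $v$ be the actuator forces and velocities, and let $f_e^TZ_e^{-1}f_e$ be the coil dissipation, with $Z_e>0$. The main store is a capacitor $C_S$ with leakage resistance $R_S$ and series resistance $R_L$, so that $\tau_S=R_SC_S$ and $\tau_L=R_LC_S>0$. Let the bus hold energy $E_B$, with leakage time constant $0<\tau_B<\tau_S\le\infty$. Then

$$C_S\dot V_S=i_S-V_S/R_S \tag{1}$$

$$\dot E_B=-\frac{2}{\tau_B}E_B-f_e^Tv-f_e^TZ_e^{-1}f_e-V_Si_S-R_Li_S^2 . \tag{2}$$

Both stores start empty, and the only constraint is $E_B(t)\ge0$. Setting $E_B\equiv0$ recovers the power balance of [2]. Here the current $i_S$ is free, and we refer to its choice as *energy management*. Define

$$\ell=2\left(\frac1{\tau_B}-\frac1{\tau_S}\right),\qquad \tau=2\tau_L,\qquad \epsilon=\frac{\ell\tau}{4}=\tau_L\left(\frac1{\tau_B}-\frac1{\tau_S}\right). \tag{3}$$

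A *law* is a map $f_e=Zv$, with $Z$ proper and rational and with zero initial state. All signals are locally square integrable and vanish for $t<0$.

- A law is *feasible with foresight* if for every $v$ some $i_S$ keeps $E_B\ge0$.
- It is *causally feasible* if, in addition, $i_S$ on $[0,t]$ can be chosen as a function of $v$ on $[0,t]$, for all $t$.

Introduce the scattering function

$$S_Z(s)=I+2Z_e^{-1/2}\,Z(s-1/\tau_S)\,Z_e^{-1/2}. \tag{4}$$

With $u=\frac12e^{t/\tau_S}Z_e^{1/2}v$, the scaled power harvested by the actuators is

$$w=-e^{2t/\tau_S}\left(f_e^Tv+f_e^TZ_e^{-1}f_e\right)=|u|^2-|S_Zu|^2 .$$

Put $E=e^{2t/\tau_S}E_B$ and $r=e^{t/\tau_S}\sqrt{C_S/2}\,V_S$. Choosing $i_S$ is then equivalent to choosing $\dot r$, and

$$\dot E=-\ell E+w-p,\qquad p=2r\dot r+\tau\dot r^2 . \tag{5}$$

The total energy $N=E+r^2$ satisfies

$$N(t)=\int_0^tw\,ds-\int_0^t\left(\ell E+\tau\dot r^2\right)ds. \tag{6}$$

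We call the last integral the *loss*. As long as $E\ge0$,

$$r^2\le N\le\int_0^t|u|^2ds,\qquad p\ge-r^2/\tau . \tag{7}$$

## III. UNIFORM FEASIBILITY MARGINS

We say that $Z$ *has margin* $\delta\in[0,1]$ if $S_Z=\sqrt{1-\delta}\,S$ for a stable $S$ with $\|S\|_\infty\le1$. We then write $y=Su$, so that

$$w=|u|^2-(1-\delta)|y|^2 .$$

By (6), every feasible law has margin $0$. The laws with margin $0$ are exactly those that the main store could implement if $\tau_L$ were zero. Any such law acquires margin $\delta$ when it is blended with a viscous damper, as $\sqrt{1-\delta}\,Z-\frac12(1-\sqrt{1-\delta})Z_e$.

With either store alone, no margin $\delta<1$ guarantees feasibility. To see this, take $S=\omega/(s+\omega)$.

- An input of unit energy can end with $|y|^2$ arbitrarily close to $\omega/2$. If $E\equiv0$, then $w=p$, and (7) is violated for large $\omega$.
- If $r\equiv0$ and $\omega<\ell/2$, the free response drives $e^{\ell t}E=\int_0^te^{\ell s}w\,ds$ to $-\infty$.

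The two stores together behave differently. The following results hold for any number of actuators.

**THEOREM 1:** Let $0<\epsilon<1$ and $\psi=\arccos\sqrt\epsilon$. Every law with margin $\delta$ is feasible with foresight if and only if

$$\delta\ \ge\ 1-e^{-4\psi\cot\psi}. \tag{8}$$

The right side of (8) is $2\pi\sqrt\epsilon+O(\epsilon)$. For the causal problem, define

$$F(\phi)=\phi-\sin\phi\cos\phi,\qquad F_*=\max_{0<\phi<\pi/2}F(\phi)\cot^2\phi,\qquad c_*=4\sqrt{F_*}\approx2.162 . \tag{9}$$

**THEOREM 2:**

(a) If $8\epsilon^{1/4}<1$, every law with margin $8\epsilon^{1/4}$ is causally feasible.

(b) If $c>c_*$ and $\epsilon$ is sufficiently small, every law with margin $c\epsilon^{1/4}$ is causally feasible.

(c) If $0<c<c_*$ and $\epsilon$ is sufficiently small, some law with margin $c\epsilon^{1/4}$ is not causally feasible.

In (b) and (c), the required smallness of $\epsilon$ depends only on $c$.

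The Bounded Real Lemma turns these margins into a design constraint.

**COROLLARY 1:** Let $\delta<1$ be a margin covered by Theorem 2(a) or 2(b). A law with realization $\{A_Z,B_Z,C_Z,D_Z\}$ is causally feasible if there exists $P=P^T>0$ such that

$$\begin{bmatrix}A_Z^TP+PA_Z+\frac2{\tau_S}P&PB_Z&C_Z^T\\ B_Z^TP&-\frac{1-\delta}2Z_e&D_Z^T+\frac12Z_e\\ C_Z&D_Z+\frac12Z_e&-\frac12Z_e\end{bmatrix}\le0 . \tag{10}$$

At $\delta=0$, this is the condition given in [2] for a store with no series resistance. Thus $\tau_L$ enters only through one scalar factor, and places no limit on the bandwidth of the law.

For example, take $\tau_L=1$ ms, $\tau_B=1000$ s and $\tau_S=\infty$, so that $\epsilon=10^{-6}$. The threshold (8) is $0.0063$. The causal guarantee (a) is $0.253$, and the leading term $c_*\epsilon^{1/4}$ is $0.068$.

The two exponents have a simple interpretation. A trip between the stores costs a fraction of order $\sqrt\epsilon$ of the energy moved, because holding and transfer costs must be balanced, much as in Baumol's cash-management law [9]. With foresight, each unit of energy makes at most one round trip. A causal manager must also prepare for demands that are possible but do not occur. A linear law with margin $\delta$ can raise on the order of $1/\delta$ such false alarms per unit of energy. The margin must pay for them, which gives $\delta\sim\sqrt\epsilon/\delta$.

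## IV. ENERGY MANAGEMENT WITH FORESIGHT

This section proves Theorem 1. Put $\beta=\sqrt{\ell/\tau}$, $\nu=\beta\sin\psi$ and $t_*=\psi/\nu$. Then $\ell=2\beta\cos\psi$, and (8) reads $1-\delta\le e^{-2\ell t_*}$.

*Sufficiency.* The functions

$$\bar r=e^{-\ell t/2}\frac{\sin\nu t}{\sin\psi},\qquad \bar q=e^{-\ell t/2}\frac{\sin(\psi-\nu t)}{\sin\psi} \tag{11}$$

satisfy $\dot{\bar r}=\beta\bar q$ and $\dot{\bar q}=-\beta\bar r-\ell\bar q$. Hence $(E,r)=(\bar q^2,\bar r)$ solves (5) with $w=0$, starting from $(1,0)$. At time $t_*$ the bus is empty, so the motion can be paused for any duration without loss. After a further time $t_*$, the bus holds $e^{-2\ell t_*}$.

A unit deposit can therefore fund a withdrawal of $1-\delta$ at any prescribed later time. If the delay is at least $2t_*$, use (11) with a pause, and hold $r$ constant afterwards. If the delay is shorter, or the withdrawal never occurs, leave the deposit on the bus.

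Given $u$, index such deposits by $\alpha\ge0$. Deposit $\alpha$ arrives when $\int_0^t|u|^2$ first exceeds $\alpha$. Its withdrawal occurs when $\int_0^t|y|^2$ first exceeds $\alpha$, which is no earlier, because $S$ is a causal contraction. Integrated over $\alpha$, the deposits and withdrawals reproduce $w$.

Let $(E_\alpha,r_\alpha)$ be the individual schedules, and set $r=(\int r_\alpha^2\,d\alpha)^{1/2}$. This function is locally Lipschitz. Almost everywhere, $r\dot r=\int r_\alpha\dot r_\alpha\,d\alpha$ and, by Cauchy–Schwarz, $\dot r^2\le\int\dot r_\alpha^2\,d\alpha$. Equation (5) then gives $E\ge\int E_\alpha\,d\alpha\ge0$.

*Necessity.* We use the classical Legendre–Jacobi completion of squares. For small $\sigma>0$, the function

$$\mu(t)=\frac{\sin(2\psi-\nu(t+\sigma))}{\sin(\nu(t+\sigma))}$$

is finite and nonnegative on $[0,2t_*-\sigma]$. It satisfies $\dot\mu+\ell\mu+(1-\mu)^2/\tau=0$. Consequently,

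$$\frac{d}{dt}\Big[e^{\ell t}(E+\mu r^2)\Big]=e^{\ell t}\Big[w-\tau\Big(\dot r+\frac{1-\mu}{\tau}r\Big)^2\Big],$$

so feasibility requires

$$\int_0^{2t_*-\sigma}e^{\ell t}w\,dt\ge0 . \tag{12}$$

Let $S=e^{-Ls}I$ with $L=2t_*-2\sigma$, and let $u$ have unit energy and support in $[0,\sigma]$. The integral in (12) is at most $e^{\ell\sigma}-(1-\delta)e^{\ell L}$. If (8) fails, this is negative for small $\sigma$.

To obtain a rational law, replace the delay by the stable all-pass function

$$H_i(s)=\left(\frac{2i-Ls}{2i+Ls}\right)^i,\qquad i=1,2,\dots \tag{13}$$

These functions converge boundedly to $e^{-Ls}$ on the imaginary axis. By Plancherel's theorem the outputs converge in $L_2$, so (12) still fails for large $i$. ∎

## V. CAUSAL ENERGY MANAGEMENT

### A. Reserves and rebalancing

Choose a step $h>0$, and put

$$t_k=kh,\quad \xi=\ell h,\quad \zeta=\tau/h,\quad \kappa=e^{2\xi}(1-\delta),\quad \theta_-=1-\zeta e^\xi,\quad \theta_+=e^\xi(1+\zeta).$$

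The choices below will give $0<\kappa<1$ and $\theta_->0$. Write $E_k,r_k,N_k$ for values at $t_k$, and $\|\cdot\|_k$ for the $L_2[0,t_k]$ norm. Let $u^{(k)}$ be $u$ set to zero after $t_k$. Define

$$M_k=\kappa\left(\|u\|_k^2-\|y\|_k^2\right),\qquad Q_k=\sup\int_{t_k}^{t_{k+2}}\left(\kappa|y|^2-|u|^2\right)dt, \tag{14}$$

where the supremum is over all continuations of $u$ beyond $t_k$. The *reserve* $Q_k$ is a finite-horizon version of Willems' available storage [10]. It depends only on the state of $S$ at $t_k$. Finally, let $G_k$ be the energy of the free response $Su^{(k)}$ on $[t_k,t_{k+2}]$.

**LEMMA 1:**

(a) $Q_k$ and $M_k-Q_k$ are nonnegative quadratic forms in $u$, each at most $\|u\|_k^2$.

(b) $Q_k\le\kappa G_k/(1-\kappa)$. If $G_k<M_k$, then also

$$\frac{Q_k}{M_k-Q_k}\le\frac{M_kG_k}{(1-\kappa)(M_k-G_k)^2}. \tag{15}$$

(c) $G_k\le2\int_{t_k}^{t_{k+2}}(|u|^2+|y|^2)\,dt$.

*Proof:* Drop the subscript, and take norms over $[t_k,t_{k+2}]$. For a continuation $u'$, write $y=y_0+y'$, where $y_0$ is the free response and $y'=Su'$. The integral in (14) equals $\kappa G+2g-D-D'$, where

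$$g=\kappa\langle y_0,y'\rangle,\qquad D=\kappa(\|u'\|^2-\|y'\|^2)\ge0,\qquad D'=(1-\kappa)\|u'\|^2 .$$

This expression is jointly quadratic in $(y_0,u')$ and uniformly concave in $u'$. Its supremum is therefore a quadratic form, and the choice $u'=0$ shows that it is nonnegative.

Put $A=M-\kappa G$ and $A'=\kappa^2G/(1-\kappa)$. Contractivity on $[0,t_{k+2}]$, applied to the continuation $\lambda u'$, gives $A-2\lambda g+\lambda^2D\ge0$ for all real $\lambda$. Taking $\lambda=1$ gives $Q\le M$, which proves (a).

The same inequality gives $A\ge0$ and $g^2\le AD$. Cauchy–Schwarz gives $g^2\le A'D'$. Maximizing over $g$ yields

$$Q\le\kappa G+\frac{AA'}{A+A'},$$

where the fraction is read as zero if $AA'=0$. Hence $Q\le\kappa G+A'=\kappa G/(1-\kappa)$. If $G<M$, then $A\ge M-G>0$ and $M-Q\ge A^2/(A+A')$. It follows that $Q/(M-Q)\le M(\kappa G+A')/A^2$, which implies (15).

Part (c) follows from $\|y_0\|\le\|y\|+\|u'\|$ for the actual continuation. ∎

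Now let $\hat Q_k\ge Q_k$ be targets that depend only on $u^{(k)}$, with $\hat Q_0=0$. Put $\Delta_k=E_k-\hat Q_k$. On step $k$, the manager moves $r$ linearly from $r_k\ge0$ to the largest $r_{k+1}\ge0$ for which

$$\int_{t_k}^{t_{k+1}}e^{\ell(s-t_k)}p\,ds=\Delta_k . \tag{16}$$

This rule is causal. Write $W_k(t)=\int_{t_k}^te^{\ell(s-t_k)}w\,ds$.

**LEMMA 2:**

(a) Equation (16) is solvable if $\Delta_k\ge-\theta_-r_k^2$. Any solution satisfies $\Delta_k=\theta(r_{k+1}^2-r_k^2)$ for some $\theta\in[\theta_-,\theta_+]$.

(b) If steps $0,\dots,k$ are solvable, then $E\ge0$ on $[0,t_{k+1}]$, and

$$E_{k+1}=e^{-\xi}\big(\hat Q_k+W_k(t_{k+1})\big). \tag{17}$$

*Proof:* (a) The left side of (16) is $\theta'(r_{k+1}^2-r_k^2)+\theta''\zeta(r_{k+1}-r_k)^2$, with $\theta',\theta''\in[1,e^\xi]$. Since $(r_{k+1}-r_k)^2\le|r_{k+1}^2-r_k^2|$, the bounds on $\theta$ follow. The left side is thus at most $-\theta_-r_k^2$ at $r_{k+1}=0$, and it tends to infinity with $r_{k+1}$. Continuity gives a solution.

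(b) Let $P_k(t)$ be the integral in (16), stopped at $t$. On step $k$,

$$e^{\ell(t-t_k)}E(t)=E_k-P_k(t)+W_k(t),$$

which gives (17). Also, $W_j(t)\ge-Q_j$ for $t\in[t_j,t_{j+2}]$. This holds because $e^{\ell(s-t_j)}w\ge|u|^2-\kappa|y|^2$ on that interval, and the input may be continued by zero after $t$.

If $\Delta_k\ge0$, then $p\ge0$ and $P_k(t)\le\Delta_k$. The displayed quantity is then at least $\hat Q_k-Q_k\ge0$.

If $\Delta_k<0$, then $k\ge1$. Since $\dot p=2\dot r^2\ge0$, the maximum of $P_k$ occurs at an endpoint, so $P_k\le0$. The displayed quantity is then at least

$$E_k+W_k(t)=e^{-\xi}\big(\hat Q_{k-1}+W_{k-1}(t)\big)\ge0. \qquad∎$$

It remains to choose targets for which every step is solvable.

### B. An explicit margin

To prove Theorem 2(a), take $\hat Q_k=Q_k$, and suppose that the steps before $k$ are solvable. By Lemma 2(a), step $k$ is solvable if

$$\sum_{j\le k}\left(\frac{\Delta_j^+}{\theta_+}-\frac{\Delta_j^-}{\theta_-}\right)\ge0,$$

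where $\Delta_j^\pm$ are the positive and negative parts. Since $E_j\ge0$, we have $\Delta_j^-\le Q_j$. It therefore suffices that $\sum_{j\le k}\Delta_j\ge(\theta_+/\theta_--1)\sum_{j\le k}Q_j$.

Summing (17), and then using $Q_k\le M_k$, gives

$$\begin{aligned}\sum_{j\le k}\Delta_j&\ge e^{-\xi}\|u\|_k^2-\kappa\|y\|_k^2-Q_k-(1-e^{-\xi})\sum_{j\le k}Q_j\\&\ge(e^{-\xi}-\kappa)\|u\|_k^2-(1-e^{-\xi})\sum_{j\le k}Q_j .\end{aligned}$$

Lemma 1, applied to $u^{(k)}$, gives $\sum_{j\le k}Q_j\le8\kappa\|u\|_k^2/(1-\kappa)$. Thus all steps are solvable if

$$(e^{-\xi}-\kappa)(1-\kappa)\ \ge\ 8\kappa\left(\theta_+/\theta_--e^{-\xi}\right). \tag{18}$$

Take $\delta=8\epsilon^{1/4}<1$ and $h=\sqrt{\tau/\ell}$, so that $\xi=\zeta=\delta^2/32$. Each factor on the left of (18) is at least $\delta-4\xi$, so their product is at least $\delta^2(1-\delta/4)$. On the right,

$$\frac{\theta_+}{\theta_-}-e^{-\xi}=\frac{2\sinh\xi+\xi(1+e^\xi)}{1-\xi e^\xi}\le4\xi e^{3\xi}.$$

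The right side of (18) is therefore at most $\delta^2(1-\delta)e^{5\xi}\le\delta^2(1-\delta)(1+\delta/4)\le\delta^2(1-\delta/4)$. ∎

### C. The asymptotically optimal margin

To prove Theorem 2(b), we use shorter steps, and approach each predicted peak of the reserve gradually. Given $c>c_*$, choose $b,\gamma>0$ with

$$16(F_*+5b)/c^2=1-2\gamma .$$

Put $\delta=c\epsilon^{1/4}$ and $h=b\sqrt{\tau/\ell}$. Then $\xi=b^2\zeta=2b\delta^2/c^2$ and $1-\kappa=\delta+O(\delta^2)$. In this subsection $\delta$ is small, and all implied constants depend only on $b$ and $c$.

Define $\phi_j\in[0,\pi/2]$ by $Q_j=M_j\sin^2\phi_j$, with $\phi_j=0$ when $M_j=0$. Let

$$\Phi_k=\max_j\,(\phi_j-b|j-k|),\qquad \hat Q_k=M_k\sin^2\hat\Phi_k, \tag{19}$$

where $\hat\Phi_k$ is the value of $\Phi_k$ for the input $u^{(k)}$. These targets are causal, and $Q_k\le\hat Q_k\le M_k$. Only indices with $|j-k|\le\pi/(2b)$ matter in the maximum, and $|\Phi_k-\Phi_{k-1}|\le b$.

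We show by induction on $n$ that the steps before $n$ are solvable, and that

$$N_k\ge M_k+\gamma\delta\|u\|_k^2\qquad(0\le k\le n). \tag{20}$$

The case $n=0$ is trivial. If the claim holds for $n$, then by (7),

$$r_n^2+\Delta_n=N_n-\hat Q_n\ge\gamma\delta\|u\|_n^2\ge\zeta e^\xi r_n^2,$$

so step $n$ is solvable. To establish (20) at $n+1$, we bound the loss up to $t_{n+1}$. By causality we may assume that $u=u^{(n+1)}$.

*1) Prediction errors.* Put $J=\lceil\pi/(2b)\rceil+4$ and

$$\Theta_k=\int_{t_{k-J}}^{t_{k+J}}(|u|^2+|y|^2)\,dt,\qquad\text{so that}\qquad\sum_k\Theta_k\le4J\|u\|^2 .$$

For $|j-k|\le J-2$, we have $|M_j-M_k|\le\Theta_k$ and, by Lemma 1, $Q_j=O(\Theta_k/\delta)$. We claim that for $i\in\{k-1,k\}$,

$$\sqrt{M_k}\,\Phi_i=O\big(\sqrt{\Theta_k/\delta}\big),\qquad \sqrt{M_k}\,|\hat\Phi_i-\Phi_i|=O\big(\sqrt{\Theta_k}\big). \tag{21}$$

The first bound follows from $\sqrt{M_j}\,\phi_j\le\frac\pi2\sqrt{Q_j}$ and $\sqrt{M_k}\le\sqrt{M_j}+\sqrt{\Theta_k}$.

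For the second, consider the plane vector $z_j=(\sqrt{M_j-Q_j},\sqrt{Q_j})$, which has length $\sqrt{M_j}$ and angle $\phi_j$. By Lemma 1(a), its coordinates are seminorms in $u$, bounded by $\|u\|_j$. Replacing $u$ by $u^{(i)}$ therefore moves it by $O(\sqrt{\Theta_k})$. For vectors in the first quadrant,

$$|z|\,|\arg z-\arg z'|\le\tfrac\pi2|z-z'|.$$

Hence $\sqrt{M_k}$ times the change in $\phi_j$ is $O(\sqrt{\Theta_k})$. Taking the maximum in (19) proves the claim.

*2) Loss in one step.* Let $0\le k\le n$. By (21), both $\hat Q_{k-1}$ and $\hat Q_k$ are $O(\Theta_k/\delta)$. Equation (17) gives $E_k=M_k\sin^2\hat\Phi_{k-1}+O(\Theta_k)$, and Lemma 2(a) gives $r_{k+1}^2=r_k^2+(1+O(\delta^2))\Delta_k$. With $X_k=N_k-M_k$, it follows that

$$\begin{aligned}r_k^2&=X_k+M_k\cos^2\hat\Phi_{k-1}+O(\Theta_k),\\ r_{k+1}^2&=X_k+M_k\cos^2\hat\Phi_k+O(\Theta_k).\end{aligned}$$

By (20), $X_k\ge0$, so the map $x\mapsto\sqrt{X_k+x^2}$ is 1-Lipschitz. Put $\bar\Phi_k=\max(\Phi_{k-1},\Phi_k)$. Using (21),

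$$\begin{aligned}|r_{k+1}-r_k|&\le\sqrt{M_k}\,|\cos\Phi_k-\cos\Phi_{k-1}|+O(\sqrt{\Theta_k})\\&\le b\sqrt{M_k}\sin\bar\Phi_k+O(\sqrt{\Theta_k}).\end{aligned}$$

During the step, (6) gives $E\le N_k+\Theta_k-\min(r_k^2,r_{k+1}^2)$. Hence

$$\sqrt E\le\sqrt{M_k}\sin\bar\Phi_k+O(\sqrt{\Theta_k}).$$

The loss $\Lambda_k$ on this step is at most $\xi\max E+\zeta(r_{k+1}-r_k)^2$. Squaring the last two bounds, and using (21) for the cross terms, gives

$$\Lambda_k\le2\xi M_k\sin^2\bar\Phi_k+O(\delta^{3/2})\,\Theta_k . \tag{22}$$

*3) Summation.* Examine the indices $0,\dots,n+J$ in order of decreasing $\phi_j$. Select each one unless a neighbor has already been selected, and call the resulting set $\mathcal J$. The windows $[t_j,t_{j+2}]$ with $j\in\mathcal J$ do not overlap, so Lemma 1(c) gives

$$\sum_{j\in\mathcal J}G_j\le4\|u\|^2 .$$

Every index examined is within distance one of a selected index whose angle is at least as large. Therefore, if $\bar\Phi_k>0$, some $j\in\mathcal J$ with $|j-k|\le J-2$ satisfies

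$$\bar\Phi_k\le\phi_j-b\,(|j-k|-2)^+ .$$

For this $j$ we have $M_k\le M_j+\Theta_k$. Each $j$ has five indices $k$ with $|j-k|\le2$, and the other indices contribute two lower Riemann sums. Since $2\int_0^\phi\sin^2x\,dx=F(\phi)$,

$$b\sum_{k\le n}M_k\sin^2\bar\Phi_k\le\sum_{j\in\mathcal J}\big(5bQ_j+M_jF(\phi_j)\big)+O(\|u\|^2). \tag{23}$$

If $G_j<\sqrt\delta\,M_j$, then $F(\phi_j)\le F_*\tan^2\phi_j$ and (15) give

$$M_jF(\phi_j)\le\big(F_*+O(\sqrt\delta)\big)G_j/\delta .$$

Otherwise $M_jF(\phi_j)\le\frac\pi2G_j/\sqrt\delta$, which satisfies the same bound. Combining this with (22), (23) and Lemma 1(b), we obtain

$$\sum_{k\le n}\Lambda_k\le\frac{4\delta^2}{c^2}\big(F_*+5b+O(\sqrt\delta)\big)\frac{4\|u\|^2}{\delta}=\big(1-2\gamma+O(\sqrt\delta)\big)\,\delta\|u\|^2 .$$

On the other hand,

$$\int_0^{t_{n+1}}w\,dt=e^{-2\xi}M_{n+1}+\delta\|u\|^2\ge M_{n+1}+(\delta-2\xi)\|u\|^2 .$$

By (6), inequality (20) holds at $n+1$ once $\delta$ is small enough, independently of $n$, $u$ and $S$. All steps are therefore solvable, and Lemma 2(b) completes the proof. ∎

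## VI. A WORST-CASE CONTROL LAW

This section proves Theorem 2(c), using a pulse that circulates in a weakly coupled delay loop. Once per lap, a suitable input could release much of its energy at once. One actuator suffices, since for several actuators we may multiply $S$ by $I$ and excite one channel.

Fix $0<c<c_*$, put $\delta=c\epsilon^{1/4}$, and let $\epsilon\to0$. Let $\phi$ attain the maximum in (9), and set

$$\vartheta=\delta\tan^2\phi,\qquad a=\sqrt{1-\vartheta},\qquad L=1/\ell,\qquad S=\frac{a-e^{-Ls}}{1-ae^{-Ls}} .$$

Let $\chi$ be a pulse of unit energy supported in $[0,\delta^2\tau]$, noting that $\delta^2\tau<L$. The input $\sum_ku_k\chi(t-kL)$ produces the output $\sum_ky_k\chi(t-kL)$, where $x_0=0$ and

$$x_{k+1}=ax_k+\sqrt\vartheta\,u_k,\qquad y_k=-\sqrt\vartheta\,x_k+au_k . \tag{24}$$

In particular, $x_{k+1}^2+y_k^2=x_k^2+u_k^2$.

*1) The base input.* Choose $k_0$ with $a^{2k_0}\le\frac12$. For $0\le k<k_0$, take $u_k=\sqrt\vartheta\,a^{k_0-1-k}/(1-a^{2k_0})$. This reaches $x_{k_0}=1$ with input energy at most $2$. For the next $n=\lceil\delta^{-3/2}\rceil$ laps, hold $x_k=1$ by taking $u_k=\sqrt\vartheta/(1+a)$. After that, take $u_k=0$. Since $S$ is all-pass,

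$$\int_0^\infty w\,dt=\delta\|u\|^2=(1+o(1))\,\frac{n\delta^2\tan^2\phi}{4}=O(\sqrt\delta). \tag{25}$$

Throughout the holding interval $[k_0L,(k_0+n)L]$, we have $\int_0^t(|u|^2-|y|^2)\,ds=1$. Hence $\int_0^tw\,ds=1+O(\sqrt\delta)$ on that interval.

*2) The alternative inputs.* For each $k_0\le k\le k_0+n$, consider the input that agrees with the base input before $kL$, has $u_k=-\sqrt\vartheta/(\delta+\vartheta)$, and then vanishes. Its total energy is $O(1/\delta)$. During its last pulse, it demands the net energy

$$(1-\delta)y_k^2-u_k^2=\frac{\vartheta}{\delta+\vartheta}+O(\delta)=\sin^2\phi+O(\delta). \tag{26}$$

*3) A rational law.* Replace $e^{-Ls}$ by $H_i$ from (13). The resulting $S$ is rational, stable and all-pass. Only finitely many inputs are involved, and their outputs converge in $L_2$. Choose $i$ so that, for each of these inputs, $\int_0^tw\,ds$ changes by at most $\delta$, uniformly in $t$. The estimates above for integrals of $w$ then remain valid. Define $Z$ from $S_Z=\sqrt{1-\delta}\,S$ and (4).

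*4) The loss per lap.* Suppose that $Z$ is causally feasible. By (7), during the pulse in (26) the main store supplies at most $\delta^2\tau\cdot O(1/\delta)/\tau=O(\delta)$. Hence

$$E(kL)\ge\sin^2\phi-O(\delta).$$

By causality, this also holds under the base input, for every $k_0\le k\le k_0+n$.

Under the base input, the total loss is at most the quantity in (25). By (6), it follows that $E+r^2=1+O(\sqrt\delta)$ throughout the holding interval.

Consider one of its $n$ laps. If $E$ falls below $\delta$ during the lap, then $|r|$ travels from at most $\cos\phi+o(1)$ to at least $1-o(1)$, and back. Since $\ell E+\tau\dot r^2\ge4\sqrt{\epsilon E}\,|\dot r|$, the loss on the lap is at least

$$8\sqrt\epsilon\left(\int_{\cos\phi}^1\sqrt{1-\rho^2}\,d\rho-o(1)\right)=\frac{4\delta^2}{c^2}\big(F(\phi)-o(1)\big).$$

If instead $E\ge\delta$ throughout the lap, the loss is at least $\ell L\delta=\delta$, which is larger. These estimates are uniform over the laps.

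Summing over the laps and comparing with (25) gives

$$c^2\ge16F(\phi)\cot^2\phi-o(1)=c_*^2-o(1).$$

This is a contradiction for small $\epsilon$. ∎

## VII. CONCLUSIONS

We have shown that an idealized, leaky bus capacitor changes the way series resistance restricts linear self-powered control. Without it, no margin below one makes every law feasible. With it, and for small $\epsilon$, the network realizes every law that a resistance-free store could realize, up to a uniform margin. That margin is asymptotic to $2\pi\epsilon^{1/2}$ with foresight and to $c_*\epsilon^{1/4}$ without it.

These margins are worst cases over all controller orders, and a particular law may need less. The exact causal margin at finite $\epsilon$ remains open, as does its behavior at fixed order. The analysis also omits series resistance in the bus capacitor and the limits on bus voltage that practical converters impose [4].
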